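# Symmetric Smooth Features on the Sphere: Sharp Complexity of Deep Convolutional Neural Networks and a Threshold at Smoothness Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when symmetry of the features removes the curse of dimensionality. The targets are $\beta$-Hölder functions of any number of permutation-symmetric $C^r$ features on $\mathbb S^{d-1}$. We bound from above and below the number of samples and the size of a deep convolutional network needed for uniform error $\varepsilon$. The bounds match on the logarithmic scale, uniformly in $d$ and $\varepsilon$. For $r>2$ and large $d$, the sample complexity is $\exp(\Theta(\varepsilon^{-2/(\beta(3r-2))}))$, independently of $d$, and networks of size linear in $d$ suffice. For $r\le2$ and large $d$, both costs are $d^{\Theta(\varepsilon^{-1/(\beta r)})}$. We also find the exact order of approximation by $n$ continuous features and by the symmetric polynomial features of degree at most $n$. The main tool is a comparison inequality, with constants independent of $d$, between smooth symmetric functions and sums $\sum_i\phi(x_i)$.

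**Keywords:** convolutional neural networks; symmetric features; curse of dimensionality; total positivity; power sums

**MSC:** 68T07, 41A25, 41A46, 41A63

## 1. Introduction

Deep convolutional neural networks (DCNNs) are routinely applied to inputs of very high dimension. They are universal approximators [2], and with downsampling they can imitate fully connected ReLU networks [3]. Smoothness alone, however, leaves the cost of approximation exponential in the dimension $d$. Mao, Shi and Zhou [4] therefore studied targets that depend on a few polynomial or symmetric polynomial features. Huang [1] considered
$$f^*(x)=f(F_1(x),\dots,F_{d^*}(x)),\qquad x\in\mathbb S^{d-1},\tag{1}$$
and allowed general smooth features as well.

The dimension is still present in these estimates. In [1], smooth features are extracted by a cubature rule of size exponential in $d$. For symmetric polynomial features of degree $n$, the error bound with $N$ final neurons is a multiple of $n^{(d+3)\beta}N^{-\beta/n}$. The exponent of $N$ is free of $d$ and $d^*$, but it comes from an identity that holds only for polynomials. This leaves open whether symmetry itself removes the curse, and whether a few symmetric polynomials can replace arbitrary symmetric smooth features.

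Earlier work on symmetry covers other regimes. In fixed dimension, invariance under a finite group asymptotically divides the sample size by the order of the group [5,6], and invariant networks attain the usual Hölder rates [7]. Dimension-independent estimates are known for Korobov classes [8,9] and through the stabilization of spaces of invariant polynomials [10]. For all continuous symmetric functions on a cube, $d$ summed features are necessary [11]. The special role of two derivatives in infinite dimensions goes back to Nemirovskii and Semenov [12], who used symmetric functions on $\ell_2$, and to Lasry and Lions [13].

We answer both questions for every $r>0$. Theorem 1 gives the sample and network complexity. Theorem 3 gives the best error with $n$ features, and Theorem 4 gives the error with symmetric polynomials of degree at most $n$. In each problem, bounds independent of $d$ exist precisely when $r>2$, apart from a factor $d$ in the network size. The upper bounds rest on a comparison inequality whose simplest form is Theorem 2. For $r\le1$, the sample bound amounts to covering the monotone unit vectors, a type of estimate familiar from isotonic regression. The main difficulty is the range $r>2$.

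## 2. Preliminaries

Throughout, $d\ge3$. The constants $c,C$ and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $r$, $\beta$ and the filter length $s$. We write $|x|$ for the Euclidean norm and $x^\uparrow$ for the nondecreasing rearrangement of $x$. We also put
$$p_k(x)=\sum_i x_i^k,\qquad \mu_x=\sum_i\delta_{x_i},\qquad q=\lceil r\rceil-1,\qquad \gamma=\max\{r,\tfrac{3r}2-1\}.$$

### 2.1. Deep Convolutional Neural Networks with Downsampling

**Definition 1.** Let $s\ge2$, $\sigma(t)=t_+$ and $h^{(0)}=x$. A layer computes $h^{(j)}=\sigma(w^{(j)}*h^{(j-1)}-b^{(j)})$ with a filter supported on $\{0,\dots,s\}$. In an ordinary layer the bias is constant outside its first and last $s$ entries. In a downsampling layer the bias is free, and the map $\mathfrak D_D(v)=(v_{iD})_i$, with $D\ge1$, is applied afterwards. The output is a linear functional of the last layer. An *architecture* specifies the depth and the positions and factors of downsampling. Its *size* is its number of free parameters.

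This is the network of [1] without the final sigmoidal layer.

**Proposition 1** ([2,3]; see also [1, Section 3.1]). *Let $U$ be a sequence supported on $\{0,\dots,M\}$, $M\ge1$, and let $z$ range over a bounded subset of $\mathbb R^n$. For any bias $b$, a group of $\lceil M/(s-1)\rceil$ layers with $O(M+n)$ parameters computes $\mathfrak D_D\sigma(U*z-b)$, where $U*z$ is padded with zeros.*

The choice $U=\sum_{0\le l<M}\delta_{ld}$, $D=1$ produces all the numbers $\sigma(x_i-t_l)$ for $M$ thresholds, at cost $O(dM)$. For $A\in\mathbb R^{m\times n}$, the choice $U_{ln-k}=A_{lk}$, $D=n$ produces $\sigma(Az-b)$ followed by $O(m)$ zeros, at cost $O(mn)$.

### 2.2. Symmetric Hölder Functions

Let $\|F\|_{C^r}$ be the maximum of $\sup\|D^kF\|$ for $k\le q$ and of the $(r-q)$-Hölder constant of $D^qF$. Derivatives are measured in Euclidean operator norms. We use this norm in place of the spectral norm of [1] because it is unchanged when unused variables are added.

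**Definition 2.** The class $\mathcal F_r$ consists of the functions $F:\mathbb R^d\to\mathbb R$ that are invariant under permutations of the coordinates and satisfy $\|F\|_{C^r}\le1$. For $0<\beta\le1$, the class $\mathcal C_{\beta,r}$ consists of the functions (1) with arbitrary $d^*$, with $F_1,\dots,F_{d^*}\in\mathcal F_r$, and with $|f|\le1$ and $|f(u)-f(v)|\le\|u-v\|_\infty^\beta$ on $[-1,1]^{d^*}$. We put
$$\rho_r(x,y)=\sup_{F\in\mathcal F_r}|F(x)-F(y)|.$$

Every target satisfies $|f^*(x)-f^*(y)|\le\rho_r(x,y)^\beta$.

Let $r\ge2$, $\|\phi\|_{C^r[-2,2]}\le1$ and $\phi(0)=\phi'(0)=0$. On the ball $|x|\le2$, the function $\sum_i\phi(x_i)$ and its gradient are bounded, and its higher derivatives are diagonal tensors. Multiplying by a smooth cutoff in $|x|^2$ therefore gives
$$\Big|\int\phi\,d(\mu_y-\mu_x)\Big|\lesssim\rho_r(x,y),\qquad x,y\in\mathbb S^{d-1}.\tag{2}$$

### 2.3. Extension, Sign Changes and Smoothing

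**Proposition 2** (Whitney, Merrien [17]). *Let $r>1$, and let $g$ be defined on a finite subset of $[-2,2]$. Suppose that its divided differences at points $t_0<t_1<\cdots$ satisfy $|g[t_0,\dots,t_k]|\le1$ for $k<q$ and $|g[t_0,\dots,t_q]|\le(t_q-t_0)^{r-q-1}$. Then $g$ has an extension supported in $[-3,3]$ with $\|g\|_{C^{r-1}}\lesssim1$.*

Let $\omega=(\omega_1,\dots,\omega_S)$ be a sequence of alternating signs. A function $v$ *follows* $\omega$ if there are $-\infty=a_0\le\dots\le a_S=\infty$ with $\omega_kv\ge0$ almost everywhere on $(a_{k-1},a_k)$ for each $k$.

**Proposition 3** (variation diminishing property; [18, Chapter 5, Theorem 3.1]). *Let $\Gamma$ be a centered Gaussian density. If $v$ follows $\omega$, then so do $\int_{-\infty}^tv$, $\int_t^\infty v$ and $\Gamma*v$, whenever the integrals converge absolutely.*

The next statement is a form of Lasry–Lions regularization [13]. The use of a convex envelope follows [19].

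**Proposition 4.** *Let $r\le2$, $F\in\mathcal F_r$ and $0<\delta\le1$. There is a symmetric $G$ with $|F-G|\le\delta^r$ whose gradient is $2\delta^{r-2}$-Lipschitz.*

**Proof.** Put $A=\delta^{r-2}$, and let $T_x$ be the Taylor polynomial of $F$ at $x$, of degree $q\le1$. Then $|F(z)-T_x(z)|\le\delta^r+A|z-x|^2$. Define
$$F^+(z)=\inf_x\{T_x(z)+\delta^r+A|z-x|^2\},\qquad F^-(z)=\sup_x\{T_x(z)-\delta^r-A|z-x|^2\}.$$
We have $F-\delta^r\le F^-\le F^+\le F+\delta^r$. Moreover, $F^-+A|\cdot|^2$ is convex and $F^+-A|\cdot|^2$ is concave.

Let $G+A|\cdot|^2$ be the convex envelope of $F^++A|\cdot|^2$. Then $G$ is symmetric and $F^-\le G\le F^+$. The envelope inherits the upper bound $4A|v|^2$ for second differences with step $v$, as one sees by translating convex combinations. So the second differences of $G$ lie between $\pm2A|v|^2$, which gives the Lipschitz bound. ∎

We record two consequences for $r\le2$. First, $\|G\|_{C^2}\lesssim\delta^{r-2}$, so $\rho_r\lesssim\delta^r+\delta^{r-2}\rho_2$.

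Second, apply the proposition with exponent $1$ and parameter $\delta/4$ to $y\mapsto\min\{\delta,|y^\uparrow-x^\uparrow|\}$, and compose $G/\delta$ with a smooth cutoff. This gives a symmetric *bump* $B$ with $B(x)=1$ that vanishes where $|y^\uparrow-x^\uparrow|\ge\delta$. It satisfies $0\le B\le1$, $|\nabla B|\lesssim\delta^{-1}$ and $\operatorname{Lip}\nabla B\lesssim\delta^{-2}$, hence $\|\delta^rB\|_{C^r}\lesssim1$. Optimizing $\delta$ in both statements yields
$$|x^\uparrow-y^\uparrow|^r\lesssim\rho_r(x,y)\lesssim\rho_2(x,y)^{r/2},\qquad x,y\in\mathbb S^{d-1},\quad r\le2.\tag{3}$$

## 3. Approximating Functions with Symmetric Smooth Features on the Sphere

Let $\mathcal N(\varepsilon,d)$ be the least number of point values from which a deterministic, possibly adaptive, method recovers every $f^*\in\mathcal C_{\beta,r}$ with uniform error at most $\varepsilon$. Let $\mathcal W(\varepsilon,d)$ be the least size of an architecture that approximates every such $f^*$ with this error. For $K\ge1$ put
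$$H_r(K,d)=\begin{cases}d\log(1+K/d),&r>2,\\ d\log(1+K/d)+K\log(1+d/K),&r\le2.\end{cases}$$
Multiplying $K$ by a constant changes $H_r$ by at most a constant factor. Also $H_r\ge\log(1+K)$, and $H_r\le K$ when $r>2$.

**Theorem 1.** *Let $r>0$, $0<\beta\le1$ and $s\ge2$. There is $\varepsilon_0>0$ such that, for all $d\ge3$ and $0<\varepsilon\le\varepsilon_0$, with $K=\varepsilon^{-1/(\beta\gamma)}$ and $H=H_r(K,d)$,*
$$e^{cH}\le\mathcal N(\varepsilon,d)\le e^{CH},\qquad c\,e^{cH}\le d+\mathcal W(\varepsilon,d)\le d\,e^{CH}.$$
*In particular, $\log\mathcal N\asymp H$ and $\log(d+\mathcal W)\asymp\log d+H$.*

### 3.1. A Comparison Inequality

In this subsection $r\ge2$. We first show that the gradient of a symmetric function is a smooth function of the coordinate. Divided differences are used in a similar way, in fixed dimension, in [14].

**Lemma 1.** *For $F\in\mathcal F_r$ and $z\in[-2,2]^d$, there is $g$ supported in $[-3,3]$ with $\|g\|_{C^{r-1}}\lesssim1$ and $\partial_iF(z)=g(z_i)$ for all $i$.*

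**Proof.** By symmetry, $g_z(z_i)=\partial_iF(z)$ defines a function $g_z$ on the set of coordinates of $z$, and permuting $z$ does not change $g_z$. Let $\pi_j$ exchange coordinates $j$ and $j+1$. Put $u_1=\partial_1F$ and, for $j<\min\{q,d\}$,
$$u_{j+1}(z)=\int_0^1(\partial_j-\partial_{j+1})u_j\big(tz+(1-t)\pi_jz\big)\,dt.$$
Then $\|u_j\|_{C^{r-j}}\lesssim1$ and $(z_j-z_{j+1})u_{j+1}(z)=u_j(z)-u_j(\pi_jz)$. By induction, $u_j(z)=g_z[z_1,\dots,z_j]$ when these points are distinct. This bounds the divided differences of order less than $q$.

Given $q+1$ distinct coordinates, list them first, with the two extreme ones in positions $q$ and $q+1$. Then
$$|g_z[z_1,\dots,z_{q+1}]|=\frac{|u_q(z)-u_q(\pi_qz)|}{|z_q-z_{q+1}|}\lesssim|z_q-z_{q+1}|^{r-q-1}.$$
Proposition 2 completes the proof. ∎

The function $g$ depends on $z$, so Lemma 1 cannot simply be integrated along a segment. The next lemma overcomes this. Related sign-counting arguments and path conjectures for higher-order majorization appear in Brady [15], and total positivity of gradients is considered by Klemeš [16].

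Define
$$\mathcal I\psi(t)=\int\frac{(t-u)_+^{q-1}}{(q-1)!}\,\psi(u)\,du,\qquad \mathcal I^*v(u)=\int\frac{(t-u)_+^{q-1}}{(q-1)!}\,v(t)\,dt.$$
For a pair $x,y$, put $\nu=\mu_y-\mu_x$ and
$$N(t)=\#\{i:y_i>t\}-\#\{i:x_i>t\},\qquad Z(u)=\mathcal I^*N(u)=\int\frac{(t-u)_+^q}{q!}\,d\nu(t).$$
Thus $\int\phi\,d\nu=\int\phi'N$. We add subscripts to $N$ and $Z$ when the pair needs to be shown.

**Lemma 2.** *Let $a\ge0$ be continuous, and let $b\ge0$ be bounded with compact support. Let $F$ be symmetric and continuously differentiable. Suppose that for every $z\in[-2,2]^d$ there is $\psi$ with $|\psi|\le b$ and*
$$|\partial_iF(z)-\mathcal I\psi(z_i)|\le a(z_i)\quad\text{for all }i.$$
*Then, for all $x,y\in[-2,2]^d$,*
$$|F(y)-F(x)|\le\int a|N|+\int b|Z|.$$

**Proof.** We may assume that $x$ and $y$ are nondecreasing. Let $\varsigma_i=\operatorname{sgn}(y_i-x_i)$. Consider the box of points $z$ with each $z_i$ between $x_i$ and $y_i$. Let $I_i(z)$ be the open interval between $z_i$ and $y_i$, and put $N_z=\sum_i\varsigma_i1_{I_i(z)}$.

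Intervals with opposite signs are disjoint. Indeed, $x_i<t<y_i$ and $y_j<t<x_j$ would force both $i<j$ and $j<i$. Hence $|N_z|=\sum_i1_{I_i(z)}$. Also $N_x=N$ almost everywhere.

Fix $\eta>0$. The functions $\mathcal I\psi$ with $|\psi|\le b$ have derivatives bounded by a common polynomial. So every sufficiently narrow Gaussian $\Gamma$ satisfies $|\Gamma*\mathcal I\psi-\mathcal I\psi|<\eta$ on $[-2,2]$ for all these $\psi$. Put $Y_z=\mathcal I^*(\Gamma*N_z)$, and let $z$ maximize over the box the continuous function
$$\Lambda(z)=F(y)-F(z)-\int(a+\eta)|N_z|-\int b|Y_z|.$$

We claim that $z=y$. Suppose not. Then $Y_z$ is real analytic and not identically zero, so it is nonzero almost everywhere. We may therefore differentiate under the last integral. If $z_i\ne y_i$, moving $z_i$ toward $y_i$ does not increase $\Lambda$, which gives
$$-\varsigma_i\partial_iF(z)+a(z_i)+\eta+\varsigma_i\big(\Gamma*\mathcal I(b\operatorname{sgn}Y_z)\big)(z_i)\le0.$$
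Take the function $\psi$ associated with $z$, and put $v=\Gamma*\mathcal I(b\operatorname{sgn}Y_z-\psi)$. We obtain
$$\varsigma_iv(z_i)<0\quad\text{whenever }z_i\ne y_i.\tag{4}$$

Let $\omega=(\omega_1,\dots,\omega_S)$ list the signs of $N_z$ from left to right, without zeros and repetitions. By Proposition 3, $Y_z$ follows $\omega$. Since $|\psi|\le b$, so does $b\operatorname{sgn}Y_z-\psi$. By Proposition 3 again, $v$ follows $\omega$, say with break points $a_j$.

Each run of equal signs of $N_z$ contains a nonempty interval $I_i(z)$. By (4) and continuity, we can choose points $t_1<\dots<t_S$ in these intervals, different from the $a_j$, with $\omega_kv(t_k)<0$. Let $t_k\in(a_{j_k-1},a_{j_k})$. The values $v(t_k)$ alternate in sign, so $j_1<\dots<j_S$, and therefore $j_k=k$. This contradicts $\omega_kv(t_k)<0$ and proves the claim.

Consequently $\Lambda(x)\le\Lambda(y)=0$. Let the variance of $\Gamma$ and then $\eta$ tend to zero, and apply the same argument to $-F$. ∎

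For $x,y\in\mathbb S^{d-1}$ we shall equalize the first moments by putting
$$y'=y+\frac{p_1(x)-p_1(y)}d(1,\dots,1),\qquad \lambda=|y-y'|=\frac{|p_1(x)-p_1(y)|}{\sqrt d}.$$
Then $|y'|\le\sqrt2$ and $\rho_r(y,y')\le\lambda$. If $\phi'(0)=0$, the mean value theorem gives
$$\Big|\int\phi\,d(\mu_{y'}-\mu_y)\Big|\le2\lambda\|\phi''\|_{L_\infty[-2,2]}.\tag{5}$$

**Theorem 2.** *Let $r\ge2$ be an integer. For all $d\ge3$ and $x,y\in\mathbb S^{d-1}$,*
$$\rho_r(x,y)\asymp\frac{|p_1(x)-p_1(y)|}{\sqrt d}+\sup_\phi\Big|\sum_i\phi(x_i)-\sum_i\phi(y_i)\Big|,$$
*where the supremum is over $\|\phi\|_{C^r[-2,2]}\le1$ with $\phi(0)=\phi'(0)=0$.*

**Proof.** The lower bound follows from (2) and from the same cutoff applied to $p_1/\sqrt d$. For the upper bound, the function in Lemma 1 is $g=\mathcal I(g^{(q)})$ with $|g^{(q)}|\lesssim1$. Lemma 2 with $a=0$ gives
$$\rho_r(x,y')\lesssim\int_{-3}^3|Z_{x,y'}|=\int\phi\,d(\mu_{y'}-\mu_x),\qquad \phi(t)=\int_{-3}^3\frac{(t-u)_+^q}{q!}\operatorname{sgn}Z_{x,y'}(u)\,du.$$
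Since $p_1(x)=p_1(y')$, we may subtract from $\phi$ its affine part at $0$. Now use (5). ∎

The supremum in Theorem 2 is a Zolotarev-type distance between $\mu_x$ and $\mu_y$. For general real $r\ge2$ we need a local version.

Partition $[-3,3]$ into finitely many intervals $I$, called cells. Let $\delta(t)$ be the distance from $t$ to the nearest endpoint of a cell. Let $T_I$ consist of $q+1$ equally spaced nodes spanning the middle half of $I$. Put
$$b=\sum_I|I|^{r-q-1}1_I,\qquad E(x)=\sum_i\delta(x_i)^r.$$

**Lemma 3.** *Let $x,y\in[-2,2]^d$.*

*(a) Suppose that $Y^{(q+1)}=\pm\nu$ in the interior of each cell, in the sense of distributions. Then*
$$E(x)+E(y)+\int b|Y|\asymp E(x)+E(y)+\sum_I|I|^{r-q}\sum_{u\in T_I}|Y(u)|.$$
*Either side bounds $\sum_I\int_I\delta^{r-1}|Y^{(q)}|$ up to a constant.*

*(b) $\rho_r(x,y)\lesssim E(x)+E(y)+\int b|Z|$.*

**Proof.** (a) It suffices to treat one cell, and by scaling we may take $I=[0,1]$. Put $e_t(u)=(t-u)_+^q/q!$ for $t\le\frac12$ and $e_t(u)=(u-t)_+^q/q!$ for $t>\frac12$. On $I$, the function $Y$ is a polynomial of degree at most $q$ plus one term $\pm e_t$ for each coordinate $t$ of $x$ or $y$ inside $I$.

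Within $I$, the function $e_t$ is supported between $t$ and the nearest endpoint. Hence each of
$$\int_I|e_t|,\qquad\sum_{u\in T_I}|e_t(u)|,\qquad\int_I\delta^{r-1}|e_t^{(q)}|$$
is $O(\delta(t)^r)$. On polynomials of degree at most $q$, the first two seminorms are norms, so each of them dominates all three.

(b) Take $g$ from Lemma 1. On each cell, let $g_1$ be the Hermite interpolant of degree at most $2q-1$ that matches $g,\dots,g^{(q-1)}$ at both endpoints. Let $g_1=0$ outside $[-3,3]$. Subtracting a Taylor polynomial of $g$ and rescaling the cell gives $|g_1^{(q)}|\lesssim b$ and $|g-g_1|\lesssim\delta^{r-1}$. Since $g_1=\mathcal I(g_1^{(q)})$, Lemma 2 yields
$$\rho_r(x,y)\lesssim\int\delta^{r-1}|N|+\int b|Z|.$$
Apply (a) to $Y=Z$, noting that $N=\pm Z^{(q)}$. ∎

### 3.2. Proof of Theorem 1

We need two lemmas for the upper bounds and one for the lower bounds. The first uses the piecewise polynomial coding of Birman and Solomjak [20].

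**Lemma 4.** *Let $m,S\ge1$ be integers. The sums of at most $m$ unit point masses in $[0,1]$ can be divided into at most $\exp(Cm\log(1+S/m))$ classes so that any $\mu,\mu'$ in one class satisfy*
$$\Big|\int G\,d(\mu-\mu')\Big|\lesssim mS^{-q-1}\max_{k\le q+1}\|G^{(k)}\|_\infty\quad\text{for all }G.$$

**Proof.** Let $n=2^L$ be the largest power of two not exceeding $\min\{m,S\}$. For each dyadic interval $Q$ of length $2^{-l}$, $l\le L$, with left endpoint $t_Q$, and for $0\le k\le q$, record
$$\Big\lfloor\eta_l^{-1}\int_Q\big(2^l(t-t_Q)\big)^k\,d\mu\Big\rfloor,\qquad\eta_l=\frac mn\Big(\frac{2^l}S\Big)^{q+1}.$$
If $S>m$, also divide each interval of level $L$ into $\lceil(S/n)^{q+1}\rceil$ equal parts and record their masses. Measures with equal records form a class.

For fixed $l$ and $k$ we record $2^l$ nonnegative integers with sum at most $2^l(S/2^l)^{q+2}$. The logarithm of the number of choices is $O(2^l\log(2S/2^l))$. The additional masses contribute $O(m\log(2S/m))$. The total is $O(n\log(2S/n))=O(m\log(1+S/m))$.

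Normalize the derivatives of $G$ to be at most $1$. Let $G_l$ be its piecewise Taylor polynomial of degree $q$ at level $l$, and let $G_{-1}=0$. On each interval of level $l$, the difference $G_l-G_{l-1}$ is a polynomial of size $O(2^{-l(q+1)})$. Thus
$$\Big|\int G_L\,d(\mu-\mu')\Big|\lesssim\sum_{l\le L}2^l2^{-l(q+1)}\eta_l\lesssim mS^{-q-1}.$$
The remainder $G-G_L$ is $O(n^{-q-1})$, which suffices if $S\le m$. If $S>m$, pair the atoms within the small parts and use $(G-G_L)'=O(n^{-q})$. ∎

**Lemma 5.** *Let $r\ge2$, $K\ge1$, $\eta=K^{-\gamma}$ and $H=H_r(K,d)$. There is a map $\Phi$ on $\mathbb S^{d-1}$, with at most $e^{CH}$ components of the form $\sum_i\phi(x_i)$, that has the following properties.*

*(a) $\rho_r(x,y)\lesssim\eta+\|\Phi(x)-\Phi(y)\|_1$.*

*(b) The sphere can be divided into at most $e^{CH}$ classes, within each of which $\|\Phi(x)-\Phi(y)\|_1\lesssim\eta$.*

*(c) For at most $e^{CH}$ thresholds $t_l$, some affine function $\widetilde\Phi$ of the numbers $\sigma(x_i-t_l)$ satisfies $\|\widetilde\Phi(x)-\Phi(x)\|_1\le\eta$ on the sphere.*

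**Proof.** *The partition.* Put $\kappa=\gamma/r=\frac32-\frac1r$. Let $d_0=d$ if $r=2$ and $d_0=\min\{d,\eta^{-2/(r-2)}\}$ otherwise. Put $L=\lfloor\log_4d_0\rfloor$ and $\ell_j=3\cdot2^{-j}$. Consider the shells
$$\Sigma_j=\{\ell_{j+1}<|t|\le\ell_j\}\quad(0\le j<L),\qquad\Sigma_L=[-\ell_L,\ell_L].$$
Divide the positive and the negative half of $\Sigma_j$ into $S_j=\lceil4^j(K/4^j)^\kappa\rceil$ equal cells each. The number under the ceiling equals $(2^{j(r-2)}\eta)^{-1/r}\ge1$. So the cell length $w_j$ satisfies $w_j^r\asymp\eta4^{-j}$.

Separating the terms with $4^j\le K$ from the others gives
$$\sum_{j\le L}4^j\log(1+S_j/4^j)\lesssim d\log(1+K/d)+K\sum_{K<4^j\le d}(K/4^j)^{\kappa-1}\lesssim H.\tag{6}$$
The last sum converges geometrically exactly when $r>2$, which is the origin of the threshold. Each term on the left is at least $\log(1+S_j)$. Hence $L+1\lesssim H$ and $\sum_jS_j\le e^{CH}$.

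We have $E(x)\lesssim\eta$ whenever $|x|\le2$. Indeed, $\delta(t)^r\lesssim\eta t^2$ on $\Sigma_j$ for $j<L$. On $\Sigma_L$ we have $\delta(t)^r\lesssim\eta/d$ if $d_0=d$, and $\delta(t)^r\le|t|^r\lesssim\eta t^2$ if $d_0<d$.

*The features.* Put $\phi_u(t)=(t-u)_+^q/q!$ for $u>0$ and $\phi_u(t)=(u-t)_+^q/q!$ for $u<0$. The components of $\Phi$ are
$$\frac{p_1(x)}{\eta\sqrt d},\qquad\frac{p_k(x)}\eta\quad(3\le k\le q),\qquad|I|^{r-q}\sum_i\phi_u(x_i)\quad(u\in T_I).\tag{7}$$
Let $\widetilde Z(u)=\int\phi_u\,d\nu$. By Lemma 3(a), the $\ell_1$ distance of the last group of components is comparable to $\int b|\widetilde Z|$, up to an additive $O(\eta)$. Moreover,
$$\int b|\widetilde Z|=\sup_G\int G\,d\nu,\qquad G(t)=\int\psi(u)\phi_u(t)\,du,\quad|\psi|\le b.$$
These functions satisfy $G^{(k)}(0)=0$ for $k\le q$, and $|G^{(q+1)}|\le b$.

On $\Sigma_j$ the weight $b$ equals $b_j\asymp(\eta4^{-j})^{-(q+1-r)/r}$, where $0\le(q+1-r)/r<\frac12$. Summing a geometric series gives $\int_{|u|\le\ell_j}b\lesssim b_j\ell_j$ and $\|b\|_1\lesssim\eta^{-1}$. Therefore
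$$|G^{(k)}|\lesssim b_j\ell_j^{q+1-k}\asymp\eta\,4^{-j}S_j^{q+1}\ell_j^{-k}\quad\text{on }\Sigma_j,\qquad0\le k\le q+1.\tag{8}$$
In particular $|G''|\lesssim\eta^{-1}$. For $q=1$ this holds because then $r=2$ and $b\le1$.

*Proof of (a).* For $u<0$ we have $(t-u)_+^q=(t-u)^q-(-1)^q(u-t)_+^q$. Hence, on $[-3,3]$,
$$|Z_{x,y'}|\le|\widetilde Z_{x,y'}|+C\sum_{k=2}^q|p_k(x)-p_k(y')|.$$
Apply Lemma 3(b) to $x,y'$, and replace $y'$ by $y$ using (5). Since $p_2(x)=p_2(y)$, we obtain
$$\rho_r(x,y)\lesssim\eta+\int b|\widetilde Z_{x,y}|+\eta^{-1}\Big(\lambda+\sum_{k=3}^q|p_k(x)-p_k(y)|\Big).$$
This proves (a).

*Proof of (b).* Record the first two groups in (7) with precision $\eta$. There are at most $e^{CH}$ possibilities.

If $d_0<d$, then $S_L\lesssim1$, and (8) gives $|G(t)|\lesssim\eta t^2$ on $\Sigma_L$. This shell then contributes $O(\eta)$ to $\int G\,d\nu$, and we discard it. For the remaining shells, the numbers $m_j$ of coordinates of $x$ in $\Sigma_j$ satisfy $\sum_jm_j4^{-j}\lesssim1$.

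Record $k_j=\lceil(L+1)m_j4^{-j}\rceil$. These integers have sum $O(L+1)$, so there are at most $e^{C(L+1)}$ possibilities. The numbers $\bar m_j=\lfloor4^jk_j/(L+1)\rfloor$ satisfy $m_j\le\bar m_j$ and $\sum_j\bar m_j4^{-j}\lesssim1$.

Finally, when $\bar m_j\ge1$, rescale each half of $\Sigma_j$ to $[0,1]$ and record the class from Lemma 4 with parameters $\bar m_j,S_j$. Since $\bar m_j\lesssim4^j$, estimate (6) bounds the number of records by $e^{CH}$. For two points with equal records, (8) gives
$$\Big|\int G\,d\nu\Big|\lesssim\eta+\eta\sum_j\bar m_j4^{-j}\lesssim\eta.$$

*Proof of (c).* For $r=2$ the functions in (7) are piecewise linear, and the representation is exact. Let $r>2$. All nodes satisfy $|u|\ge w_L/4\ge e^{-CH}$. So each nonlinear $\phi$ in (7) has $\phi(0)=\phi'(0)=0$ and $|\phi''(t)|\le e^{CH}|t|$ on $[-2,2]$.

Interpolate $\phi$ linearly on the grid $\xi\mathbb Z$, after replacing its values at $\pm\xi$ by zero. The error on $[-1,1]$ is at most $e^{CH}\xi t^2$. Since $\sum_ix_i^2=1$, it suffices to take $\xi=e^{-C'H}$ with $C'$ large. ∎

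For the lower bounds we embed a cube in the sphere. Let $k,L\ge1$ satisfy $k(4^L-1)/3\le d-1$, and put $M=kL$. For $u\in[-1,1]^M$, let $X(u)$ have $4^l$ coordinates equal to
$$\frac{2^{-l}}{4\sqrt M}\Big(1+\frac{j-\frac12+\frac14u_{l,j}}k\Big)\qquad\text{for each }0\le l<L,\ 1\le j\le k.$$
Their squares sum to at most $\frac14$. Add one positive coordinate that makes $|X(u)|=1$, and fill with zeros. The order of the coordinates does not depend on $u$. Hence
$$|X(u)^\uparrow-X(u')^\uparrow|\ge\frac{|u-u'|}{16k\sqrt M}.\tag{9}$$

**Lemma 6.** *Let $r>0$, let $K$ exceed a suitable constant, and put $H=H_r(K,d)$. There are at least $e^{cH}$ points $x^a\in\mathbb S^{d-1}$ and functions $B_a$ with disjoint supports such that $B_a(x^a)\ge K^{-\gamma}$, and $\sum_ac_aB_a\in\mathcal F_r$ whenever all $|c_a|\le1$.*

**Proof.** *The case $r\le2$.* Take $\delta=C/K$ with $C$ large. By (9) and a volume comparison, there are at least $(c_1K/k)^{kL}$ points $X(u)$ whose rearrangements are $3\delta$-separated. Use the bumps of Section 2.3, multiplied by $c\delta^r$. Choose $k=\min\{d-1,\lfloor c_1K/2\rfloor\}$ and the largest admissible $L$. Then $L\asymp\log(1+d/k)$ and $kL\log(c_1K/k)\gtrsim H$.

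*The case $r>2$.* Let $1\le m\le d-1$ and $Q\ge8$ be integers. Put $S=mQ$, $w=1/(4S\sqrt m)$ and $t_j=1/(4\sqrt m)+(j-\frac12)w$ for $1\le j\le S$.

A greedy choice gives at least $(Q/4)^{m/2}$ words in $\{1,\dots,Q\}^m$ at mutual Hamming distance at least $m/2$. Regard them as $m$-element sets $A\subset\{1,\dots,S\}$, so that $|A\triangle A'|\ge m$ for $A\ne A'$. Let $x^A$ have the coordinates $t_j$ for $j\in A$, one positive normalizing coordinate, and zeros.

Fix a smooth $\chi$ supported in $(-\frac12,\frac12)$ with $0\le\chi\le1$ and $\chi(0)=1$. Define
$$V_j(x)=\sum_i\chi\Big(\frac{x_i-t_j}w\Big),\qquad R_{A,j}=1-\chi\big(V_j-1_A(j)\big),\qquad R_A=\sum_jR_{A,j}.$$
Then $R_A(x^A)=0$. For $j\in A\triangle A'$, one of $R_{A,j}$ and $R_{A',j}$ equals $1$. So $R_A+R_{A'}\ge m$ everywhere, and the functions $\chi(R_A/m)$ have disjoint supports.

A nonnegative function $\theta$ on $\mathbb R$ satisfies $\theta'^2\le2\|\theta''\|_\infty\theta$. Hence $|\nabla V_j|^2\lesssim w^{-2}V_j$. Also $\|D^lV_j\|\lesssim w^{-l}$ for $2\le l\le q+1$. The derivatives of $R_{A,j}$ vanish unless $V_j\le\frac32$. The chain rule, with the same inequality for $\theta=1-\chi$, therefore gives
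$$|\nabla R_{A,j}|^2\lesssim w^{-2}R_{A,j},\qquad\|D^lR_{A,j}\|\lesssim w^{-l}.$$
At any given point, the derivatives for different $j$ involve disjoint sets of coordinates. By the Cauchy–Schwarz inequality,
$$|\nabla R_A|^2\lesssim w^{-2}R_A,\qquad\|D^lR_A\|\lesssim w^{-l}\quad(2\le l\le q+1).$$
On the support of $\chi(R_A/m)$ we have $R_A\le m$. So the gradient of this function is $O(m^{-1/2}w^{-1})$, and its derivatives of order $2\le l\le q+1$ are $O(m^{-1}w^{-l})$.

Since $mw^2\le1$, interpolation between orders $q$ and $q+1$ shows that the functions $B_A=cmw^r\chi(R_A/m)$ satisfy the required norm bound. Their height is $c4^{-r}m^{-\gamma}Q^{-r}$. Choose
$$m=\min\{d-1,\lfloor c_2K\rfloor\},\qquad Q=\lfloor c_1(K/m)^{\gamma/r}\rfloor.$$
For small $c_1$ the height is at least $K^{-\gamma}$, and for small $c_2$ we have $Q\ge8$. Finally, $\frac m2\log(Q/4)\gtrsim H$. ∎

**Proof of Theorem 1.** *Upper bounds.* Apply Lemma 5 with smoothness $\max\{r,2\}$ and with $AK$ in place of $K$, where $A$ is a large constant. Put $\theta=\beta\min\{1,r/2\}\le1$, so that $\eta^\theta=A^{-\beta\gamma}\varepsilon$. By (3) and Lemma 5(a), every target satisfies
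$$|f^*(x)-f^*(y)|\le C_0\eta^\theta\big(1+\eta^{-1}\|\Phi(x)-\Phi(y)\|_1\big).$$
Choose one point $y^a$ in each class of Lemma 5(b). The values $f^*(y^a)$ determine $f^*$ up to $O(\eta^\theta)$, which is at most $\varepsilon$ for large $A$. Thus $\mathcal N\le e^{CH}$.

The same inequality shows that
$$x\mapsto\min_a\Big\{f^*(y^a)+C_0\eta^{\theta-1}\|\widetilde\Phi(x)-\Phi(y^a)\|_1\Big\}$$
is within $O(\eta^\theta)$ of $f^*$. Absolute values and pairwise minima are computed exactly by ReLU layers. So this function is obtained from the numbers $\sigma(x_i-t_l)$ by $O(H)$ fully connected layers of width at most $e^{CH}$. Only the first of these layers has a number of inputs proportional to $d$. Proposition 1 gives an architecture of size at most $de^{CH}$ that does not depend on $f^*$.

*Lower bounds.* Take $f(t)=\frac12\operatorname{sgn}(t)|t|^\beta$. Apply Lemma 6 with a small multiple of $K$, so that $f(B_a(x^a))\ge2\varepsilon$. Let $P\ge e^{cH}$ be the number of bumps.

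A method that uses fewer than $P$ values of the zero function misses the support of some $B_a$. It cannot distinguish $f\circ B_a$ from $-f\circ B_a$. Hence $\mathcal N\ge P$.

An architecture that approximates all the functions $f(\sum_a\pm B_a)$ within $\varepsilon$ realizes every sign pattern on the points $x^a$. A class with $W$ real parameters, evaluated with $T$ arithmetic operations and comparisons, has VC dimension at most $4W(T+2)$ [21, Theorem 8.4]. Our networks have at most $W$ layers of width at most $d+sW$, so $T\lesssim(d+W)^2$. Therefore $P\lesssim(d+\mathcal W)^3$. ∎

**Remark 1.** Table 1 displays the case $d\ge K^2$. Its first row is the standard bound obtained from disjoint radial bumps. For $r>2$, symmetry removes the dimension and also lowers the exponent from $1/(\beta r)$ to $2/(\beta(3r-2))$.

**Table 1.** Sample complexity with and without symmetry.

| Features | Smoothness | Logarithm of the number of samples |
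|---|---|---|
| General | $r>0$ | $\gtrsim d\log(1/\varepsilon)$ |
| Symmetric | $0<r\le2$ | $\asymp\varepsilon^{-1/(\beta r)}\log d$ |
| Symmetric | $r>2$ | $\asymp\varepsilon^{-2/(\beta(3r-2))}$ |

### 3.3. Approximating Functions with the Fewest Features

For a continuous map $\Psi:\mathbb S^{d-1}\to\mathbb R^n$, put
$$\mathcal E(\Psi)=\sup_{f^*\in\mathcal C_{\beta,r}}\ \inf_{g\in C(\mathbb R^n)}\|f^*-g\circ\Psi\|_\infty.$$
Then
$$\mathcal E(\Psi)\asymp\sup\{\rho_r(x,y)^\beta:\Psi(x)=\Psi(y)\}.\tag{10}$$
For the lower bound, use the targets $\frac12|F-F(x)|^\beta$. For the upper bound, take $g(v)=\min_y\{f^*(y)+A|v-\Psi(y)|\}$, let $A\to\infty$, and use compactness.

**Theorem 3.** *For $1\le n\le d/3$,*
$$\inf_\Psi\mathcal E(\Psi)\asymp\begin{cases}n^{-\beta(3r/2-1)},&r>2,\\[2pt] \min\{1,\,n^{-1}\log(d/n)\}^{\beta r},&0<r\le2.\end{cases}$$
*This order is attained by features of the form $\sum_i\phi(x_i)$.*

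**Proof.** *Upper bound.* By (3) and (10) we may assume $r\ge2$. Let $1\le K\le d$ and $R=K^{-1/2}$. At most $K$ coordinates of a unit vector exceed $R$ in modulus. By Newton's identities, the sums $\sum_i(\pm x_i-R)_+^k$ with $1\le k\le K$ determine these coordinates. They therefore determine all the components in (7) with $|u|\ge R$.

Since $d_0\ge K$, the other nodes lie in shells with $4^j\ge K/4$. Their number is $O(H_r(K,d))$ by the calculation in (6). Thus $O(H_r(K,d))$ summed features determine $\Phi$, and points at which they agree satisfy $\rho_r\lesssim K^{-\gamma}$. Choose $K=cn$ for $r>2$ and $K=cn/\log(d/n)$ for $r=2$. If this value is below $1$, the bound is trivial.

*Lower bound.* We use the Borsuk–Ulam theorem, as in [11,22]. Suppose that the cube in (9) has $M\ge2n$. The values of the polynomials of degree at most $n$ at $M$ distinct points form a subspace of $\mathbb R^M$ of dimension $n+1$. By compactness, there is $\xi>0$ such that each unit vector $v$ of this subspace has at least $M-n$ entries of modulus at least $\xi$.

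Truncate the entries of $v/\xi$ to $[-1,1]$. This defines an odd continuous map from an $n$-sphere into the cube. By the Borsuk–Ulam theorem, there is $u$ with $\Psi(X(u))=\Psi(X(-u))$ and with at least $M/2$ entries equal to $\pm1$.

For $r\le2$, take $L=\max\{1,\lfloor\log_4(d/n)\rfloor\}$ and $k=\lceil2n/L\rceil$. These values are admissible, and (3) and (9) give $\rho_r(X(u),X(-u))\gtrsim k^{-r}$.

For $r>2$, take $L=1$ and $k=2n$. The small nonzero coordinates of $X(\pm u)$ are $t_j\pm wu_j/4$, where the $t_j$ have spacing $w\asymp n^{-3/2}$. Let $\vartheta$ be smooth, supported in $(-\frac12,\frac12)$, and equal to $t$ on $[-\frac14,\frac14]$. Applying (2) to
$$\phi(t)=cw^r\sum_j\operatorname{sgn}(u_j)\,\vartheta\big((t-t_j)/w\big)$$
gives $\rho_r(X(u),X(-u))\gtrsim nw^r$. ∎

### 3.4. Approximating Functions with Symmetric Polynomial Features

Every symmetric polynomial of degree at most $n$ is a function of $\Psi_n=(p_1,\dots,p_n)$. This map carries the same information as the first $n$ elementary symmetric polynomials used in [1,4]. For probability measures on an interval, $n$ moments give resolution of order $1/n$ in general [24]. On the sphere the resolution is $n^{-3/2}$.

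**Theorem 4.** *For $r>0$ and $1\le n\le d/3$,*
$$\mathcal E(\Psi_n)\asymp\Big(\min\{d,n^3\}^{\min\{1,r/2\}}\,n^{-3r/2}\Big)^\beta.$$

**Proof.** *Upper bound.* By (3) we may assume $r\ge2$. We may also assume that $n$ is large. Let $\Psi_n(x)=\Psi_n(y)$, so that $\nu$ annihilates the polynomials of degree at most $n$.

Let $t_1,\dots,t_{n-1}$ be the largest in modulus among the $2d$ coordinates of $x$ and $y$. By the inequality of arithmetic and geometric means, every other coordinate $t$ satisfies
$$\prod_j|t-t_j|\le\prod_j2|t_j|\le\big(8/(n-1)\big)^{(n-1)/2}.$$
Interpolate $e^{-i\xi t}$ at the nodes $0,0,t_1,\dots,t_{n-1}$. By the Hermite–Genocchi formula, the error is at most $|\xi|^{n+1}t^2\prod_j|t-t_j|/(n+1)!$. Summing over the coordinates gives
$$|\widehat\nu(\xi)|\le2\xi^2\big(8|\xi|(n-1)^{-3/2}\big)^{n-1}.\tag{11}$$

Choose $w\asymp n^{-3/2}$ with $w\ge16(n-1)^{-3/2}$ and $3/w\in\mathbb N$. Use the uniform partition of mesh $w$ in Lemma 3(b). Then $E(x)$ and $E(y)$ are at most $w^r\min\{d,w^{-2}\}$. It remains to prove
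$$\|Z\|_1\lesssim w^{q+1}\min\{d,w^{-2}\}.\tag{12}$$

The function $Z$ is supported in $[-1,1]$, and $\widehat Z=\pm\widehat\nu/(i\xi)^{q+1}$. Let $\chi$ be smooth, supported in $[-1,1]$, and equal to $1$ near zero. Split $\widehat Z$ with the multipliers $\chi(w\xi)$ and $1-\chi(w\xi)$. By (11), the first part of $Z$ has supremum $O(w^{q-2}2^{-n})=O(w^{q+1})$. The second part is
$$w^q\int\Omega\big((u-t)/w\big)\,d\nu(t),\qquad\widehat\Omega(\xi)=\pm\frac{1-\chi(\xi)}{(i\xi)^{q+1}}.$$

Away from zero, $\Omega$ is smooth and decreases rapidly with its derivatives. Also $\Omega^{(q+1)}$ is a point mass plus a Schwartz function. Hence $\Omega\in L_1$, and $\Omega''$ is a finite measure. The first fact bounds the $L_1$ norm of the second part by $O(dw^{q+1})$. The second fact gives $\|\Omega(\cdot-a)-\Omega+a\Omega'\|_1\lesssim a^2$. Since $\nu$ annihilates affine functions and $\int t^2\,d|\nu|\le2$, this yields the bound $O(w^{q-1})$. So (12) holds.

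*Lower bound.* Let $k$ be the largest odd integer not exceeding $\min\{n,c\sqrt{d/n}\}$, with $c$ small. If $k$ is below a fixed large constant, then $\min\{d,n^3\}\lesssim n$, and Theorem 3 suffices. Otherwise $k^2n\asymp\min\{d,n^3\}$. We construct the counting function of a suitable pair.

Let $T_k$ and $U_{5n}$ be the Chebyshev polynomials of the first and second kind. The polynomial $V(t)=k^3(T_k(t)/(kt))^4$ has degree $4k-4$. Since $|T_k(t)|=|\sin(k\arcsin t)|$,
$$0\le V(t)\le k^3\min\{1,|kt|^{-4}\}\quad(|t|\le1),\qquad V(t)\gtrsim k^3\quad(|t|\le1/k).$$
The function $\operatorname{sgn}U_{5n}$ is orthogonal on $[-1,1]$ to all polynomials of degree less than $5n$ (Korkin and Zolotarev; see [23]). Hence $V\operatorname{sgn}U_{5n}$ is orthogonal to those of degree less than $n$.

We make this function integer-valued by Markov's argument [23]. The moments of orders $0,\dots,n$ of the functions bounded by $1$ on $[-1,1]$ form a compact convex set. Start from the moments of $(V-\lfloor V\rfloor)\operatorname{sgn}U_{5n}$, and increase the last one until the boundary is reached. A supporting hyperplane shows that the resulting moments are those of $\operatorname{sgn}P$, for a nonzero polynomial $P$ of degree at most $n$. Therefore
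$$N_*=\big(\lfloor V\rfloor\operatorname{sgn}U_{5n}+\operatorname{sgn}P\big)1_{[-1,1]}$$
is an integer-valued step function orthogonal to all polynomials of degree less than $n$.

We count its unit jumps. There are at most $2V(t)$ at each zero $t$ of $U_{5n}$, at most one more at each solution of $V(t)=l$ with $l=1,\dots,k^3$, and $O(n)$ others. An interval $[-a,a]$ contains $O(1+na)$ zeros of $U_{5n}$. It meets $O(1+ka)$ intervals of monotonicity of $V$, because $T_k(t)/t$ has only real zeros. The solutions of $V=l$ satisfy $|t|\le(k^3/l)^{1/4}/k$.

Sum over the dyadic ranges $|t|\asymp2^j/k$ for the first kind of jump, and over $l$ for the second. This shows that there are $O(k^2n)$ unit jumps, and that the squares of their positions sum to $O(n)$.

Put $R=c'n^{-1/2}$ with $c'$ small. Let $x$ list $R$ times the positions of the upward unit jumps, and let $y$ do the same for the downward ones. By orthogonality, the two lists have equal power sums up to order $n$. Append a common normalizing coordinate and zeros, which is possible by the choice of $c$ and $c'$. We obtain $x,y\in\mathbb S^{d-1}$ with $\Psi_n(x)=\Psi_n(y)$ and $N_{x,y}(t)=N_*(t/R)$ almost everywhere.

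We have $\|x^\uparrow-y^\uparrow\|_1=R\int|N_*|\gtrsim Rk^2$, and $x^\uparrow-y^\uparrow$ has $O(k^2n)$ nonzero entries. Hence $|x^\uparrow-y^\uparrow|\gtrsim k/n$. For $r\le2$, the theorem now follows from (3) and (10).

For $r>2$, put $w=R/n$. Consider the intervals between consecutive zeros of $U_{5n}(t/R)$ that lie in $[-R/k,R/k]$. Each has length comparable to $w$, and their total length is comparable to $R/k$. On each of them, $N_{x,y}$ has constant sign and modulus at least $ck^3$. Let $\phi'$ consist of one smooth bump on each interval, with that sign and with height $cw^{r-1}$. Subtracting the affine part of $\phi$ at $0$ does not change $\int\phi\,d\nu$. So (2) gives
$$\rho_r(x,y)\gtrsim\int\phi'N_{x,y}\gtrsim w^{r-1}Rk^2=k^2n\,w^r.$$
This is the required lower bound. ∎

**Remark 2.** For $r>2$, the symmetric polynomial features of degree at most $n$ give error $O(n^{-3\beta(r-2)/2})$ in every dimension, since the proof of the upper bound applies for all $n<d$ and the error vanishes for $n\ge d$. This order is sharp when $d\ge n^3$. The reduction of $d^*$ features to $n$ features in [1, Theorem 3] thus extends from polynomials to all symmetric $C^r$ features. For $r\le2$, no degree independent of $d$ suffices: a small fixed error requires degree of order $d^{1/3}$. Comparison with Theorem 3 shows that polynomial features are far from optimal in high dimension.

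## 4. Conclusions

For targets built from symmetric $C^r$ features on the sphere, the number of samples, the number of features and the polynomial degree can be bounded independently of $d$ if and only if $r>2$. In that range, a DCNN of size linear in $d$ achieves any fixed accuracy, however many features the target has. The errors in Theorems 3 and 4 are determined up to constant factors, and the costs in Theorem 1 up to constant factors in their logarithms. The comparison inequality uses the order of the real line. We do not know whether it has an analogue for permutations of vector-valued entries.
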